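# Exact Sample-Size Thresholds for Constant-Step Optimistic Mirror Descent with Multi-Point Bandit Feedback on Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who observe only their realized costs can run optimistic mirror descent with a constant step size, averaging $T_k$ cost differences at iteration $k$. Huang and Hu analyzed this scheme under the condition $\sum_k 1/T_k<\infty$ and asked whether the superlinear growth of $T_k$ can be relaxed. We answer this question for games on simplices with Lipschitz pseudo-gradients. We assume a separable regularizer that is finite on the boundary, a small step size, nondecreasing $T_k$, and query radii $o(1/k)$. If the regularizer is steep, as the entropy is, then play converges a.s. to the set of critical points in every pseudo-monotone game if and only if $\sum_m\exp(-cT_{2^m}/2^m)<\infty$ for all $c>0$. The threshold is therefore $k\log\log k$. Whenever the condition fails, there is a $2\times4$ zero-sum matrix game in which even the Nash gap averaged over iterations a.s. fails to vanish. If the regularizer is not steep, the exact condition is $T_k/\log k\to\infty$, and it suffices in all merely coherent games.

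## I. INTRODUCTION

In bandit learning, a player must estimate its gradient from the costs of the actions it takes. Huang and Hu [1] feed such estimates into optimistic mirror descent (OMD) with a constant step size. They control the noise by taking $T_k$ samples at iteration $k$, with $\sum_k1/T_k<\infty$. Every sample is a round of play, and their first open problem is to reduce this requirement.

There is good reason to expect a large reduction. Summability stops the iterates from diffusing along a continuum of equilibria, but such diffusion seems harmless if play only has to approach the equilibrium *set*. For that goal, one might expect vanishing estimation errors to be enough. Errors vanish a.s. as soon as $T_k/\log k\to\infty$.

This expectation is correct for the Euclidean regularizer. We show that it is false for the entropy, which [1] uses on simplices: superlinear sample sizes are necessary even in zero-sum matrix games. We also find the exact growth required.

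*Related Work:* Bravo et al. [2] proved convergence of bandit mirror descent in strictly monotone games. The optimistic update is due to Popov [3], and extra-gradient methods for coherent problems were studied in [4]. The condition $\sum_k1/T_k<\infty$ appears in the stochastic extra-gradient method of Iusem et al. [5]. Counterexamples for stochastic extra-gradient methods, such as those in [6], [7], are Euclidean and use a fixed batch size. Growing batches can be avoided in various settings by changing the step sizes or the update [6], [8], [9]. We keep the update of [1].

For the entropy with exact gradients, Orabona [10] recently proved last-iterate convergence in all smooth convex-concave games on simplices. Our sufficiency proof uses his boundary inequality [10, Lem. 9]. With non-summable errors, we have to apply it on finite time windows of the right length. Cai et al. [11] showed that methods which do not forget old gradients can converge arbitrarily slowly. Their insight underlies our example, where long memory and vanishing noise together prevent convergence altogether.

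Our series criterion has the form of Prokhorov's criterion for the strong law of large numbers [12]. Logarithmic conditions like our non-steep one are classical in stochastic approximation [13].

*Contributions:* Under the assumptions of Sec. II, with a small constant step size, nondecreasing $T_k$ and query radii $o(1/k)$, the following conditions are necessary and sufficient for a.s. convergence in all pseudo-monotone games.

| Goal | Non-steep regularizer | Steep regularizer |
|---|---|---|
| Play approaches the set of critical points | $T_k/\log k\to\infty$ | $\sum_m e^{-cT_{2^m}/2^m}<\infty$ for all $c>0$ |
| Play converges to one critical point (summable radii) | $\sum_k1/T_k<\infty$ | $\sum_k1/T_k<\infty$ |

The main result is the upper right entry, in both directions. The other entries follow from more familiar arguments and are included for comparison.

*Basic Notations:* The Euclidean norm is $\|\cdot\|$. We write $[v]_a$ or $v_a$ for a coordinate and $\mathbf 1_a$ for a coordinate vector. Intervals of iterations contain only integers. The upper density of $\mathcal K\subseteq\mathbb N$ is $\limsup_n|\mathcal K\cap[1,n]|/n$.

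## II. SETUP AND PRELIMINARIES

### A. Game Formulation

Player $i\in\{1,\dots,N\}$ minimizes $J^i(x)$ over the probability simplex $\mathcal X^i$ on a set $\mathcal A^i$ of $d_i+1\ge2$ pure strategies. Let $\mathcal X=\prod_i\mathcal X^i$. Gradients, balls and spheres are taken within the affine hulls of the simplices. The pseudo-gradient is $F=[\nabla_{x^i}J^i]_i$.

**Assumption 1.** Each $J^i$ is continuously differentiable on $\mathcal X$, and $F$ is $L$-Lipschitz.

A point $p\in\mathcal X$ is a *critical point* (CP) if $\langle F(p),x-p\rangle\ge0$ for all $x\in\mathcal X$. The set $\mathcal X_*$ of CPs is nonempty and compact.

The game is *merely coherent* if $\langle F(x),x-p\rangle\ge0$ for all $x\in\mathcal X$ and $p\in\mathcal X_*$. It is *pseudo-monotone* if, for all $x,p\in\mathcal X$,
$$\langle F(p),x-p\rangle\ge0\ \Longrightarrow\ \langle F(x),x-p\rangle\ge0 .$$
Pseudo-monotone games are merely coherent. They include all zero-sum matrix games, whose CPs are their Nash equilibria.

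### B. Optimistic Mirror Descent

**Assumption 2.** The regularizer is $\psi(x)=\sum_i\sum_{a\in\mathcal A^i}\theta(x_a)$, with a kernel $\theta\in C[0,1]\cap C^2(0,1]$ satisfying $\theta''\ge\mu>0$.

The kernel is *steep* if $\theta'(0+)=-\infty$. The entropy $t\log t$ and the Tsallis kernels $-t^q$, $0<q<1$, are steep. A non-steep kernel, such as $t^2/2$, belongs to $C^1[0,1]$.

The Bregman divergence $D(p,x)=\psi(p)-\psi(x)-\langle\nabla\psi(x),p-x\rangle$ satisfies
$$D(p,x)\ge\tfrac\mu2\|p-x\|^2,\qquad D(p,x)\to0\ \text{ as }x\to p. \tag{1}$$
For a coordinate with $p_a=0$, the second property follows from $0\le\theta(0)-\theta(t)+t\theta'(t)\le\theta(0)-\theta(t)+t\theta'(1)$.

Let $P_x(-g)=\operatorname{argmin}_{x'\in\mathcal X}\{\langle g,x'\rangle+D(x',x)\}$. Given estimates $G_k$, with $G_0=0$, and a step size $\tau>0$, OMD sets
$$X_{k+1/2}=P_{X_k}(-\tau G_{k-1}),\qquad X_{k+1}=P_{X_k}(-\tau G_k). \tag{2}$$
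The initial point $X_1$ is arbitrary, except that it must be fully mixed if the kernel is steep. In that case all iterates are fully mixed. For two strategies $a,b$ of the same player, the *score* $Y_{ab}(x)=\theta'(x_a)-\theta'(x_b)$ then obeys
$$Y_{ab}(P_x(-g))=Y_{ab}(x)-(g_a-g_b). \tag{3}$$

## III. FLUCTUATIONS OF THE MULTI-POINT ESTIMATE

We recall the estimate of [1]. Fix a ball in $\mathcal X^i$ of radius $r_i$, centered at the barycenter $o_i$. At iteration $k$, player $i$ draws independent uniform unit vectors $u^i_{k,0},\dots,u^i_{k,T_k}$ and plays
$$\hat X^i_{k,t}=\bar X^i_k+\delta_ku^i_{k,t},\qquad \bar X^i_k=\Big(1-\frac{\delta_k}{r_i}\Big)X^i_{k+1/2}+\frac{\delta_k}{r_i}o_i .$$
Its estimate is
$$G^i_k=\frac1{T_k}\sum_{t=1}^{T_k}G^i_{k,t},\qquad G^i_{k,t}=\frac{d_i}{\delta_k}\big(J^i(\hat X_{k,t})-J^i(\hat X_{k,0})\big)u^i_{k,t}. \tag{MPG}$$

**Assumption 3.** The schedules are deterministic, $T_k\ge1$ is nondecreasing, $0<\delta_k\le\min_ir_i$, and $\delta_k\to0$.

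Assumptions 1–3 hold throughout. Since $\hat X_{k,t}=X_{k+1/2}+O(\delta_k)$ uniformly in $t$, play converges to a set or a point exactly when $X_{k+1/2}$ does.

Let $\mathcal F_k$ be generated by $u_{k,0}$ and all directions from earlier iterations. Given $\mathcal F_k$, the vectors $G_{k,t}$ are i.i.d. Their norms are bounded by a constant $M$, because the costs are Lipschitz.

By the divergence theorem, $\mathbb E[G^i_k\mid\mathcal F_k]$ is the average of $\nabla_{x^i}J^i(\bar X_k+\delta_kw)$, with $w^i$ uniform in the unit ball and the other components uniform on their spheres [1, Lem. 1]. Hence
$$e_k:=G_k-F(X_{k+1/2})=V_k+O(\delta_k),\qquad V_k:=G_k-\mathbb E[G_k\mid\mathcal F_k]. \tag{4}$$
If $F$ is affine, then $\mathbb E[G_k\mid\mathcal F_k]=F(\bar X_k)$.

We compare three growth conditions:
$$T_k/\log k\to\infty, \tag{C1}$$
$$\sum_m\exp\big(-c\,T_{2^m}/2^m\big)<\infty\quad\text{for every }c>0, \tag{C2}$$
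$$\sum_k1/T_k<\infty. \tag{C3}$$
Condition (C2) holds if $T_k/(k\log\log k)\to\infty$ and fails if $T_k=O(k\log\log k)$. For example, $T_k\asymp k\log k$ satisfies (C2) but not (C3).

For a window $I=[n,n')$ with $n\ge2$, define the accumulated error
$$\mathcal E(I)=\sup_{j\le l\text{ in }I}\bigg(\Big\|\sum_{k=j}^le_k\Big\|+\Big|\sum_{k=j}^l\langle e_k,X_{k+1/2}\rangle\Big|\bigg)+\sum_{n-1\le k<n'}\|e_k\|^2 .$$
Each growth condition controls windows of a different length.

**Lemma 1.** Almost surely, for every integer $C\ge2$, as $n\to\infty$:

(i) under (C1), $\mathcal E([n,n+C))\to0$;

(ii) under (C2) and $k\delta_k\to0$, $\mathcal E([n,Cn))\to0$;

(iii) under (C3) and $\sum_k\delta_k<\infty$, $\mathcal E([n,\infty))\to0$.

*Proof:* See Appendix A.

The next lemma bounds the probability of a sustained deviation from below. It applies to small and large sample sizes alike.

**Lemma 2.** Let $\xi_k=T_k^{-1}\sum_{t=1}^{T_k}\zeta_{k,t}$, where the $\zeta_{k,t}$ are $\mathcal F_{k+1}$-measurable and $|\zeta_{k,t}|\le K$. Suppose that, given $\mathcal F_k$, they are i.i.d. and centered, with variance at least $\sigma^2>0$. Put $\varrho=\sigma^4/(512K^4)$.

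Fix integers $n,h\ge1$, a number $0<R\le h\sigma^2/(2K)$, and an $\mathcal F_n$-measurable sign $s$. Let $E\in\mathcal F_{n+2h-1}$ be the event that
$$s\sum_{k=j}^{j+h-1}\xi_k>R\quad\text{for at least }\varrho h\text{ indices }j\in[n,n+h).$$
Then
$$\mathbb P(E\mid\mathcal F_n)\ge\varrho^2\exp\Big(-\frac{2R^2\,T_{n+2h-2}}{\sigma^2h}\Big).$$

*Proof:* See Appendix B.

## IV. LOWER BOUNDS AND CONVERGENCE ANALYSIS

### A. A Zero-Sum Game That Needs Superlinear Sample Sizes

For $\beta\in[0,1)$, let $J^1(x,z)=-J^2(x,z)=x^\top A_\beta z$, where
$$A_\beta=\begin{bmatrix}0&1-\beta&-1-\beta&-1\\0&-1-\beta&1-\beta&-1\end{bmatrix}.$$
Label the columns $0,+,-,\star$ and put $y=x_1-x_2$. The columns pay the maximizer $0$, $y-\beta$, $-y-\beta$ and $-1$, respectively.

The value of the game is zero. For $\beta>0$, the equilibria are the pairs with $|y|\le\beta$ and $z_0=1$. The Nash gap satisfies
$$\operatorname{Gap}(x,z):=\max_{z'}x^\top A_\beta z'-\min_{x'}x'^\top A_\beta z\ \ge\ |y|-\beta. \tag{5}$$

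The idea of the construction is as follows. Column $\star$ keeps the row player's estimate noisy, while columns $+$ and $-$ punish departures from $[-\beta,\beta]$. The payoffs of these two columns always sum to $-2\beta$, so by time $n$ one of them has a score deficit of order $n$. With a steep kernel, that column remains almost unused for order $n$ further iterations, whatever the row player does. Noise accumulated over this period can carry $y$ out through the unguarded end of the interval.

**Theorem 1.** Let the kernel be steep, and let $\tau>0$ be arbitrary.

(i) Suppose (C2) fails. For every sufficiently small $\beta>0$, there is $\epsilon>0$ such that, in the game $A_\beta$, the set
$$\{k:\ \operatorname{Gap}(\hat X_{k,t})\ge\epsilon\text{ for all }t\}$$
a.s. has positive upper density.

(ii) Suppose the series in (C2) diverges for every $c>0$, as it does when $T_k=o(k\log\log k)$. Then the same conclusion holds for every $\beta\in(0,1)$ and every $\epsilon<1-\beta$.

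*Proof:* See Appendix C.

For instance, take $T_k=k$ and the fixed game $A_{1/2}$. The estimation errors tend to zero a.s. Nevertheless, the row player keeps returning arbitrarily close to a pure strategy, where it is maximally exploitable. No constant step size or choice of vanishing query radii prevents this.

The remaining lower bounds are simpler.

**Proposition 1.** Let $\tau>0$ be arbitrary.

(i) If the kernel is non-steep and (C1) fails, then in the game $A_0$ play a.s. does not converge to $\mathcal X_*$.

(ii) For any kernel, if (C3) fails, there is a zero-sum matrix game in which play a.s. does not converge to a point.

*Proof:* See Appendix D.

### B. Matching Sufficient Conditions

**Theorem 2.** Let the game be merely coherent, and let $\tau L\le\mu/3$. If the kernel is steep, assume also that the game is pseudo-monotone or has a fully mixed CP. Then play converges a.s. to $\mathcal X_*$ in each of the following cases:

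(i) the kernel is non-steep and (C1) holds;

(ii) the kernel is steep, (C2) holds, and $k\delta_k\to0$;

(iii) (C3) holds and $\sum_k\delta_k<\infty$.

In case (iii), play converges a.s. to a single CP.

*Proof:* See Appendix E.

The step-size range contains that of [1], and the decreasing summable radii used there satisfy $k\delta_k\to0$.

The extra hypothesis for steep kernels does not appear in [1, Thm. 2]. However, the last step of that proof takes a limit in a prox residual. For a steep kernel, this residual also tends to zero at non-critical vertices. Orabona [10] identifies the same issue in earlier work. We do not use [1, Thm. 2], and for steep kernels we make no claim about other merely coherent games.

**Corollary 1.** Fix the kernel, $\tau>0$, and schedules with $k\delta_k\to0$. Consider the pseudo-monotone games with $\tau L\le\mu/3$. Play converges a.s. to $\mathcal X_*$ in all of them if and only if (C2) holds in the steep case, or (C1) holds in the non-steep case. If $\sum_k\delta_k<\infty$, play converges a.s. to a single CP in all of them if and only if (C3) holds. These equivalences remain true if only zero-sum matrix games are considered.

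*Proof:* Sufficiency is Theorem 2. Multiplying all costs by a positive constant has the same effect as multiplying $\tau$ by it. Since Theorem 1 and Proposition 1 hold for every $\tau$, their games can be scaled to satisfy $\tau L\le\mu/3$. ∎

## V. CONCLUSION

For constant-step OMD on simplices, the number of samples needed to approach equilibrium depends on whether the kernel is steep. Non-steep kernels need only $T_k\gg\log k$. For steep kernels satisfying Assumption 2, the summability condition of [1] can be relaxed to (C2) and no further, so superlinear growth is unavoidable.

Our hard games have a segment of equilibria, and we have not determined the steep threshold for games with a unique equilibrium. We also leave open the exact condition on the query radii and the thresholds for vanishing step sizes.

## APPENDIX

Standard martingale results used below can be found in [14].

### A. Proof of Lemma 1

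For bounded $\mathcal F_k$-measurable $w$, Hoeffding's lemma gives
$$\mathbb E[e^{\langle w,V_k\rangle}\mid\mathcal F_k]\le\exp\big(M^2\|w\|^2/(2T_k)\big). \tag{A.1}$$

(i) By (A.1), $\mathbb P(|[V_k]_a|>\epsilon)\le2\exp(-\epsilon^2T_k/(2M^2))$. This is summable under (C1), so $e_k\to0$ a.s.

(ii) Put $I_m=[2^m,2^{m+1})$ and $v_m=2^m/T_{2^m}$. Then $\sum_{k\in I_m}1/T_k\le v_m$. Let $w_k$ be $\mathcal F_k$-measurable with $\|w_k\|\le1$. By (A.1) and the maximal inequality for nonnegative supermartingales,
$$\mathbb P\Big(\max_{l\in I_m}\Big|\sum_{k=2^m}^l\langle w_k,V_k\rangle\Big|>\epsilon\Big)\le2\exp\Big(-\frac{\epsilon^2}{2M^2v_m}\Big).$$
This is summable by (C2). We apply it with $w_k=\mathbf 1_a$ and with $w_k=X_{k+1/2}/\sqrt N$.

Next, put $w=g\sqrt{T_k/(2M^2)}\,\mathbf 1_a$ in (A.1) and integrate over a standard Gaussian $g$. This gives $\mathbb E[\exp(T_k[V_k]_a^2/(4M^2))\mid\mathcal F_k]\le\sqrt2$. Therefore
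$$\mathbb P\Big(\sum_{k\in I_m}[V_k]_a^2>\epsilon\Big)\le\exp\Big(2^m\Big(\frac{\log2}2-\frac{\epsilon}{4M^2v_m}\Big)\Big).$$
This is also summable, because (C2) forces $v_m\to0$.

Finally, $\sum_{k\in I_m}\delta_k\to0$, and $[n-1,Cn)$ meets a bounded number of the blocks $I_m$. The Borel–Cantelli lemma and (4) give the claim.

(iii) We have $\mathbb E\|V_k\|^2\le M^2/T_k$. Thus $\sum_k\|V_k\|^2<\infty$ a.s., and the $L^2$-bounded martingales $\sum_kV_k$ and $\sum_k\langle V_k,X_{k+1/2}\rangle$ converge a.s. The bias in (4) is summable. ∎

### B. Proof of Lemma 2

We work conditionally on $\mathcal F_n$. Put $\lambda=R/h$ and $\sigma_k^2=\operatorname{Var}(\zeta_{k,1}\mid\mathcal F_k)$, and define
$$Z=\prod_{k=n}^{n+2h-2}\prod_{t=1}^{T_k}\Big(1+\frac{\lambda s\zeta_{k,t}}{\sigma_k^2}\Big).$$
Each factor lies in $[1/2,3/2]$. Given $\mathcal F_k$, it has mean $1$ and second moment $1+\lambda^2/\sigma_k^2$. Hence $d\mathbb Q=Z\,d\mathbb P$ defines a probability measure, and
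$$\mathbb E Z^2\le\exp\big(2h\lambda^2T_{n+2h-2}/\sigma^2\big). \tag{B.1}$$

Under $\mathbb Q$ and given $\mathcal F_k$, the variables $s\zeta_{k,t}$ are i.i.d. with mean $\lambda$. Their variance is at least $\sigma^2/2$, because each has density at least $1/2$ relative to its original law.

Fix $j\in[n,n+h)$ and put
$$U_j=\sum_{k=j}^{j+h-1}(s\xi_k-\lambda),\qquad v=\sum_{k=j}^{j+h-1}\frac1{T_k}.$$
Under $\mathbb Q$, $U_j$ is a sum of martingale differences, so $\mathbb E_{\mathbb Q}U_j=0$ and $\mathbb E_{\mathbb Q}U_j^2\ge\sigma^2v/2$. Hoeffding's lemma gives $\mathbb Q(|U_j|>u)\le2e^{-u^2/(2K^2v)}$, and hence $\mathbb E_{\mathbb Q}U_j^4\le16K^4v^2$.

For a centered variable $U$, Hölder's inequality gives
$$\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\le\mathbb E|U|=2\,\mathbb EU^+\le2\big(\mathbb EU^2\cdot\mathbb P(U>0)\big)^{1/2}.$$
Applying this under $\mathbb Q$ yields $\mathbb Q(U_j>0)\ge\sigma^4/(256K^4)=2\varrho$.

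The fraction of indices $j$ with $U_j>0$ thus has $\mathbb Q$-mean at least $2\varrho$. As it lies in $[0,1]$, we get $\mathbb Q(E)\ge\varrho$. By Cauchy–Schwarz, $\mathbb Q(E)^2\le\mathbb P(E)\,\mathbb EZ^2$, and (B.1) completes the proof. ∎

### C. Proof of Theorem 1

We first record a bound valid in every game with a steep kernel. Define the nondecreasing function
$$\phi(v)=(\theta')^{-1}\big(\theta'(1)+\min\{v+2\tau M,0\}\big).$$
By (3), $\theta'([X_{k+1/2}]_a)\le Y_{ab}(X_k)+2\tau M+\theta'(1)$. Consequently,
$$[X_{k+1/2}]_a\le\phi(Y_{ab}(X_k)),\qquad\int_{-\infty}^{-2\tau M}\phi=\int_0^1\big(\theta'(1)-\theta'(t)\big)\,dt<\infty. \tag{C.1}$$
Monotonicity and integrability imply $v\phi(-v)\to0$ as $v\to\infty$.

*Step 1: the row player's recursion.* Let
$$\Lambda(y)=\theta'\Big(\frac{1+y}2\Big)-\theta'\Big(\frac{1-y}2\Big).$$
This is an odd increasing bijection from $(-1,1)$ to $\mathbb R$, and $\Lambda(\beta)=O(\beta)$ as $\beta\to0$. For integer or half-integer $k$, write $y_k=[X^1_k]_1-[X^1_k]_2$ and $S_k=\Lambda(y_k)$. Write $z_k=X^2_{k+1/2}$. Since $F$ is affine, (3) gives
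$$S_{k+1}=S_k+\gamma_k+\xi_k,\qquad S_{k+3/2}=S_{k+1}+\gamma_k+\xi_k, \tag{C.2}$$
where
$$\gamma_k=-2\tau(1-\delta_k/r_2)(z_{k,+}-z_{k,-}),\qquad\xi_k=-\tau([V^1_k]_1-[V^1_k]_2).$$

We check the hypotheses of Lemma 2. Given $\mathcal F_k$ and $u^1_{k,t}=\pm(1,-1)/\sqrt2$, the variable $[G^1_{k,t}]_1-[G^1_{k,t}]_2$ equals a constant plus
$$\pm\sqrt2\,\langle A_\beta^\top\hat X^1_{k,t},u^2_{k,t}\rangle .$$
The vector $A_\beta^\top\hat X^1_{k,t}$ has one entry equal to $0$ and one equal to $-1$. Its projection onto the three-dimensional tangent space therefore has squared norm at least $1/2$. The conditional variance is at least $2\cdot\frac12\cdot\frac13=\frac13$. By the law of total variance, Lemma 2 applies with $\sigma^2=\tau^2/3$ and $K=4\tau M$.

*Step 2: one end is unguarded.* For $s\in\{+,-\}$, identified with $\pm1$, let $H_k^s=Y_{s0}(X_k)$. Let $\bar y_k\in[-1,1]$ be the value of $y$ at $\bar X_k$. By (3), $H^s_{k+1}-H^s_k$ equals $\tau(s\bar y_k-\beta)$ plus a bounded martingale difference. The partial sums of these differences are $o(k)$ a.s. In particular,
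$$H_n^++H_n^-=-2\tau\beta n+o(n).$$

At time $n$, choose the sign $s=s_n$ that minimizes $H_n^s$, taking $+$ in a tie. This sign is $\mathcal F_n$-measurable. Put $h=\lfloor\beta n/4\rfloor$. Almost surely, for all large $n$ and all $k\in[n,n+2h)$,
$$H^s_k\le-\tau\beta n+2\tau h+o(n)\le-\tau\beta n/3 .$$
Since $s\gamma_k\ge-2\tau z_{k,s}$, (C.1) shows that, uniformly in $j\in[n,n+h)$,
$$s\sum_{k=j}^{j+h-1}\gamma_k\ge-2\tau n\,\phi(-\tau\beta n/3)=-o(1). \tag{C.3}$$

*Step 3: noise pushes toward that end.* Suppose the series in (C2) diverges for a given $c>0$. Put $R=\tau\sqrt{c\beta}/8$. For $n=2^m$, let $E_m\in\mathcal F_{2n}$ be the event of Lemma 2 with the above $h$ and $s$. For large $m$, the lemma applies and $h\ge\beta n/5$, so
$$\mathbb P(E_m\mid\mathcal F_n)\ge\varrho^2\exp\Big(-\frac{30R^2T_{2n}}{\tau^2\beta n}\Big)\ge\varrho^2\exp\Big(-c\,\frac{T_{2n}}{2n}\Big).$$
By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_m$ occur a.s.

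On $E_m$, (C.2) and (C.3) give $s(S_{j+h}-S_j)\ge R-o(1)$ for at least $\varrho h$ indices $j\in[n,n+h)$. The pairs $\{j,j+h\}$ are disjoint. Hence at least $\varrho h$ indices $k\in[n,2n)$ satisfy $|S_k|\ge R/2-o(1)$.

*Step 4: from base states to play.* By (C.2), $S_k=\frac12S_{k+1/2}+\frac12S_{k-1}$. Iterating $\ell$ times gives
$$S_k=\sum_{i=0}^{\ell-1}2^{-i-1}S_{k-i+1/2}+2^{-\ell}S_{k-\ell}.$$
Also, $|S_{k-\ell}-S_{k-\ell+3/2}|\le4\tau M$. Therefore
$$|S_k|\le\max_{0\le i<\ell}|S_{k-i+1/2}|+2^{2-\ell}\tau M .$$
Fix $\ell$ with $2^{2-\ell}\tau M<R/12$. For large $m$, on $E_m$, at least $\varrho h/\ell$ indices $k<2n$ satisfy $|S_{k+1/2}|>R/3$. Thus the set of $k$ with
$$|y_{k+1/2}|>\Lambda^{-1}\big(\tau\sqrt{c\beta}/24\big) \tag{C.4}$$
a.s. has upper density at least $\varrho\beta/(8\ell)$.

Since $\Lambda(\beta)=O(\beta)$, the right side of (C.4) exceeds $\beta$ for all small $\beta$. Part (i) follows from (5) and $\delta_k\to0$. For part (ii), fix $\beta$ and take $c$ large, so that the right side of (C.4) is as close to $1$ as required. ∎

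### D. Proof of Proposition 1

For a non-steep kernel, $\Lambda$ is finite on $[-1,1]$. The recursions (C.2) then hold with each right side clipped to $[-\Lambda(1),\Lambda(1)]$. The variance bound is unchanged.

(i) If (C1) fails, then $T_k\le C\log k$ for some $C$ and infinitely many $k$. Put $c=1/(2C)$. For these $k$, monotonicity gives $\sum_{j\le k}e^{-cT_j}\ge\sqrt k$. Hence $\sum_je^{-cT_j}=\infty$.

Choose $0<R\le\sigma^2/(2K)$ with $2R^2/\sigma^2\le c$. Let $s_k$ be the sign of $S_k$, taking $+$ at zero. Lemma 2 with $h=1$ and the conditional Borel–Cantelli lemma show that $s_k\xi_k>R$ infinitely often a.s.

Every equilibrium of $A_0$ has $y=0$ and $z_+=z_-$. Convergence of play to $\mathcal X_*$ would therefore force $S_{k+1/2}\to0$ and $\gamma_k\to0$. But whenever $s_k\xi_k>R$ and $|\gamma_k|\le R/2$, the clipped recursions give $s_kS_{k+3/2}\ge\min\{R/2,\Lambda(1)\}$. This is a contradiction.

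(ii) Take the matrix with both rows equal to $(0,0,0,-1)$. Then $\gamma_k=0$, and the same variance bound holds. The martingale $\sum_k\xi_k$ has bounded increments, and its conditional variances sum to infinity. It therefore has limit superior $+\infty$ and limit inferior $-\infty$ a.s.

For a steep kernel, it follows that $y_{k+1/2}$ has both $1$ and $-1$ as limit points. For a non-steep kernel, each rise of the martingale by more than $2\Lambda(1)$ activates the upper clip of the base state at some step $k$. At that step $\xi_k>0$, so $y_{k+3/2}=1$. Falls give $y_{k+3/2}=-1$ in the same way. ∎

### E. Proof of Theorem 2

Put $\nu_C(n)=Cn$ for a steep kernel and $\nu_C(n)=n+C$ otherwise. By Lemma 1, we may fix a sample path on which
$$\mathcal E([n,\nu_C(n)))\to0\quad\text{for every integer }C\ge2. \tag{E.1}$$
The rest of the proof is deterministic.

*Step 1: an energy inequality.* This step is Popov's argument [3] with error terms. Put $\alpha_k=\|X_{k+1/2}-X_k\|$ and $\omega_k=\|X_k-X_{k-1/2}\|$. Optimality of $x^+=P_x(-g)$ gives
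$$\langle g,x^+-p\rangle\le D(p,x)-D(p,x^+)-D(x^+,x).$$
Apply this to $X_{k+1}$ with comparator $p$, and to $X_{k+1/2}$ with comparator $X_{k+1}$. Adding and using (1), we obtain
$$D(p,X_{k+1})\le D(p,X_k)-\tau\langle G_k,X_{k+1/2}-p\rangle+\tau\|G_k-G_{k-1}\|\omega_{k+1}-\tfrac\mu2(\alpha_k^2+\omega_{k+1}^2).$$
For $k\ge2$, we have $\|G_k-G_{k-1}\|\le L(\alpha_k+\omega_k)+\|e_k\|+\|e_{k-1}\|$. Young's inequality and $\tau L\le\mu/3$ give
$$\tau L(\alpha_k+\omega_k)\omega_{k+1}\le\tfrac\mu3\alpha_k^2+\tfrac\mu6\omega_k^2+\tfrac\mu4\omega_{k+1}^2,$$
$$\tau(\|e_k\|+\|e_{k-1}\|)\omega_{k+1}\le\tfrac\mu{24}\omega_{k+1}^2+\tfrac{12\tau^2}\mu(\|e_k\|^2+\|e_{k-1}\|^2).$$

Define the energies and the movement in a window by
$$W_k(p)=D(p,X_k)+\tfrac{5\mu}{24}\omega_k^2,\qquad W_k^*=\min_{p\in\mathcal X_*}W_k(p),\qquad\mathcal M(I)=\sum_{k\in I}(\alpha_k^2+\omega_k^2).$$
Summing the inequalities above shows that, for $[j,l)\subseteq I$ and every $p\in\mathcal X$,
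$$W_l(p)+\tfrac\mu{24}\mathcal M([j,l))\le W_j(p)-\tau\sum_{k=j}^{l-1}\langle F(X_{k+1/2}),X_{k+1/2}-p\rangle+C_0\mathcal E(I). \tag{E.2}$$
The constant $C_0$ does not depend on $p$ or $I$. Mere coherence now gives
$$W_l^*+\tfrac\mu{24}\mathcal M([j,l))\le W_j^*+C_0\mathcal E(I). \tag{E.3}$$

*Step 2: a window with little movement comes close to a CP.*

**Lemma E.1.** Let $I_m=[n_m,\nu_m(n_m))$ for $m\ge2$, where $n_m\to\infty$. If $\mathcal E(I_m)\to0$ and $\mathcal M(I_m)\to0$, then $\liminf_m\min_{k\in I_m}W_k^*=0$.

*Proof:* Write $n=n_m$. Limits are taken as $m\to\infty$, along subsequences when needed. On $I_m$, the quantities $e_k$, $\alpha_k$ and $\omega_k$ tend to zero uniformly. By (1), it suffices to find base states in these windows that converge to a CP.

**Case 1: the kernel is non-steep.** Assume $X_n\to p$. For every $x\in\mathcal X$,
$$\langle\tau G_n+\nabla\psi(X_{n+1})-\nabla\psi(X_n),x-X_{n+1}\rangle\ge0 .$$
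Since $\nabla\psi$ is continuous on $\mathcal X$, passing to the limit shows that $p$ is a CP.

**Case 2: the kernel is steep and there is a fully mixed CP $x^\circ$.** Apply (E.2) on successive dyadic blocks and use (E.1). This gives $D(x^\circ,X_k)=O(\log k)$.

Fix $0<\kappa<\min_ax^\circ_a$. For strategies $a,b$ of one player, put $x'=x^\circ+\kappa(\mathbf 1_a-\mathbf 1_b)$. The inequality $D(x',x)\ge0$ implies
$$D(x^\circ,x)\ge\kappa Y_{ab}(x)+\psi(x^\circ)-\psi(x').$$
Hence $|Y_{ab}(X_k)|=O(\log k)$ for all such pairs.

The interval $[n,2n)$ contains $h=\lfloor\sqrt n\rfloor$ disjoint runs of $h$ consecutive iterations. One run has movement at most $\mathcal M(I_m)/h$. On that run, Cauchy–Schwarz gives
$$\sum_k(\alpha_k+\omega_k)\le\sqrt{2\mathcal M(I_m)}\to0 .$$
We may thus assume that its base and leading states converge uniformly to a point $p$. Summing (3) over the run gives
$$\tau h\big(F_a(p)-F_b(p)+o(1)\big)=O(\log n).$$
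So $F_a(p)=F_b(p)$ for every pair of strategies of each player, and $p$ is a CP.

**Case 3: the kernel is steep and the game is pseudo-monotone.** Assume $X_n\to p$. If $a,b$ lie in the support of $p^i$, then $Y_{ab}(X_{n+1})-Y_{ab}(X_n)\to0$. By (3), $F_a(p)=F_b(p)$.

Choose $b(i)$ in the support of $p^i$, and let
$$\mathcal U=\bigcup_i\{a\in\mathcal A^i:F_a(p)<F_{b(i)}(p)\}.$$
If $\mathcal U$ is empty, then $p$ is a CP. Suppose it is not empty.

We use the face argument of [10, Lem. 9]. If $x$ puts no mass on $\mathcal U$, then $\langle F(p),x-p\rangle\ge0$, and hence $\langle F(x),x-p\rangle\ge0$. The latter expression is Lipschitz in $x$. Moving each player's mass on $\mathcal U$ to $b(i)$ therefore gives a constant $C_1$ such that
$$\langle F(x),x-p\rangle\ge-C_1\sum_{a\in\mathcal U}x_a\qquad\text{for all }x\in\mathcal X. \tag{E.4}$$

Choose $\rho,\kappa>0$ so that $\|x-p\|\le2\rho$ implies
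$$x_{b(i)}\ge\kappa,\qquad F_{b(i)}(x)-F_a(x)\ge2\kappa\qquad\text{for all }i\text{ and }a\in\mathcal U\cap\mathcal A^i.$$
Let $l$ be the first $k\in I_m$ with $\|X_k-p\|>\rho$, or let $l=mn-1$ if there is none.

Fix $a\in\mathcal U\cap\mathcal A^i$ and put $b=b(i)$. For large $m$ and $n\le k<l$, both $X_{k+1/2}$ and $X_{k+1}$ lie within $2\rho$ of $p$. By (3),
$$Y_{ab}(X_{k+1})\ge Y_{ab}(X_k)+\tau\kappa. \tag{E.5}$$

It follows that $\max_{n\le k<l}[X_k]_a\to0$. Otherwise, along a subsequence, both $[X_k]_a$ and $[X_k]_b$ would stay away from zero. Since $\|X_{k+1}-X_k\|\to0$, the score increment would tend to zero, contradicting (E.5).

Consequently, $\bar Y:=\max_{n\le k<l}Y_{ab}(X_k)\to-\infty$. By (E.5), these scores are separated by at least $\tau\kappa$. Using (C.1),
$$\sum_{k=n}^{l-1}[X_{k+1/2}]_a\le\sum_{k=n}^{l-1}\phi(Y_{ab}(X_k))\le\frac1{\tau\kappa}\int_{-\infty}^{\bar Y+\tau\kappa}\phi\ \longrightarrow\ 0 .$$
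This holds for every $a\in\mathcal U$. Substituting (E.4) into (E.2) gives $W_l(p)\le W_n(p)+o(1)\to0$. Thus $X_l\to p$, and so $l=mn-1$ for large $m$.

Now (E.5) holds throughout $[n,mn-1)$, while each earlier iteration changed the score by at most $2\tau M$. Hence
$$Y_{ab}(X_l)\ge Y_{ab}(X_1)-2\tau Mn+\tau\kappa\big((m-1)n-1\big)\to\infty .$$
This contradicts $Y_{ab}(X_l)\le\theta'(1)-\theta'(\kappa)$. Therefore $\mathcal U$ is empty, and the lemma is proved. ∎

*Step 3: conclusion.* Fix $\epsilon>0$. We claim there are $C\ge2$ and $\eta>0$ such that, for all large $n$, the window $I=[n,\nu_C(n))$ satisfies
$$\min_{k\in I}W_k^*\le\epsilon\qquad\text{or}\qquad\mathcal M(I)\ge\eta .$$
Otherwise, for each $m$, take $C=m$ and $\eta=1/m$. By (E.1), we can choose a violating window that starts at some $n_m\ge m$ and has error at most $1/m$. These windows contradict Lemma E.1.

Applying (E.3) to the two alternatives gives, as $n\to\infty$,
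$$W^*_{\nu_C(n)}\le\max\{\epsilon,\ W_n^*-\mu\eta/24\}+o(1).$$
Along the times $2,\nu_C(2),\nu_C(\nu_C(2)),\dots$, the limit superior of $W^*$ is therefore at most $\epsilon$. By (E.1) and (E.3), the same bound holds between these times.

Since $\epsilon$ was arbitrary, $W_k^*\to0$. By (1), $\operatorname{dist}(X_k,\mathcal X_*)\to0$ and $\omega_k\to0$. Thus the leading states, and hence play, converge to $\mathcal X_*$.

In case (iii), let $p\in\mathcal X_*$ be a limit point of $X_k$. Then $W_n(p)\to0$ along a subsequence. For all $l\ge n$, (E.2) gives $W_l(p)\le W_n(p)+C_0\mathcal E([n,\infty))$. By Lemma 1(iii), $W_l(p)\to0$, so play converges to $p$. ∎
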